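\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defin}{Definition}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{On Secure Capacity of Multiple Unicast Traffic over Two-Layer Networks with an Active Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends private messages to $m$ destinations over a two-layer network with unit capacity edges. An adversary wiretaps $k$ edges, overwrites $a$ edges and erases $e$ edges. Decoding must have zero error and secrecy must be perfect. For a passive adversary with $k=1$, the secure capacity region is known to be described by min-cuts. We prove that, for every fixed $k\ge0$ and $z=2a+e\ge2$, membership in the region is undecidable and linear codes are insufficient. This includes the case of one compromised edge. We also prove that a small linear program approximates the whole region, for every two-layer topology and all $m$ and $z$. The approximation factor is less than $2$ when $k=0$, and less than $4$ when each destination is connected to at least $2k+z$ relays. The converse rests on an entropy inequality that also gives a Singleton bound for multiple unicast traffic and, for $k=0$, the sum capacity of regular two-layer networks.
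\end{abstract}

\section{Introduction}
An attacker who gains access to a link can often alter the traffic as well as read it. An information theoretic scheme should then keep the messages both secret and correct. For multicast traffic, the price of these two guarantees is a fixed reduction of the min-cut~\cite{CaiYeung,YeungCai,Silva}. This paper studies their price when each destination wants a different message.

We consider {\em two-layer} networks, in which a source is connected to $t$ relays and each of $m$ destinations is connected to an arbitrary subset of the relays. The adversary wiretaps $k$ edges, overwrites $a$ edges and erases $e$ edges. The last two parameters matter only through $z=2a+e$.

Agarwal, Cardone and Fragouli~\cite{ACF} studied these networks with a passive adversary, i.e., $z=0$. They showed that for $k=1$ and any $m$ the secure capacity region is a polytope described by min-cuts, and they transferred this result to separable networks. We obtain the following results for an active adversary.

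\begin{enumerate}
\item {\em The region can be approximated within a constant factor} (Theorem~\ref{thm:approx}). For $k=0$, encoding each message with its own Maximum Distance Separable (MDS) code loses a factor of less than $2$, for every two-layer network and every $z$. With secrecy, the factor is less than $4$ if each destination has at least $2k+z$ relays. For $k=a=1$ and $e=0$, it is less than $3$ on every two-layer network.

\item {\em Redundancy cannot be pooled across sessions} (Theorem~\ref{thm:singleton}). The source must transmit in total at least the sum of the Singleton bounds of the $m$ sessions, however their sets of relays overlap. For $k=0$, this gives the sum capacity of regular two-layer networks. For $k=0$ and $z=1$, we also determine the whole region achieved by linear codes (Theorem~\ref{thm:linear}).

\item {\em The exact region is undecidable} (Theorem~\ref{thm:hard}). For every fixed $k\ge0$ and $z\ge2$, computing the region is at least as hard as index coding. No algorithm decides whether a rate tuple belongs to it, and linear codes do not always achieve it. Thus the characterization in~\cite{ACF} has no decidable counterpart once the adversary can write on the edge that she reads.
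\end{enumerate}

\noindent{\bf Related Work.}
Vyetrenko et al.~\cite{Vyetrenko} derived outer bounds for non-multicast error correction, which are tight for a family of networks with two sinks. Tekin et al.~\cite{Tekin} showed that coding each session separately is optimal when the destinations observe nested sets of packets. Leong and Ho~\cite{Leong} proved asymptotic optimality of separate coding in a streaming model with a causal encoder, and observed that it can be suboptimal there over a finite horizon. In symmetrical multilevel diversity coding, all messages use the same set of nodes but have different thresholds, and separate coding is again optimal~\cite{Albanese,Roche,YeungZhang}. We are not aware of an earlier constant-factor result for arbitrarily overlapping sets. Our converse builds on the use of Han's inequality~\cite{Han} in multilevel diversity coding. Its sampling probabilities are those of priority sampling~\cite{Duffield}.

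Huang et al.~\cite{Huang} showed that error correction against a restricted adversary is as hard as multiple unicast network coding, and Li~\cite{Li} proved that the solvability of general networks is undecidable. These constructions rely on coding inside the network. In our setting the relays can simply forward, every edge can be attacked, and every message has one destination. Our undecidability proof ends with a theorem of Yashfe~\cite{Yashfe} on matroids, and it uses the connection between matroids and index coding from~\cite{ElRouayheb,BKL}.

\noindent{\bf Paper Organization.}
Section~\ref{sec:model} formulates the problem, and Section~\ref{sec:scheme} describes the scheme. Section~\ref{sec:approx} shows that the scheme is approximately optimal, and Section~\ref{sec:exact} gives cases where it is exactly optimal. Section~\ref{sec:hard} proves undecidability. Three proofs are deferred to the appendices.

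\section{System Model and Problem Formulation}
\label{sec:model}
\noindent{\bf Notation:} We write $[n]=\{1,\dots,n\}$, $[x]^+=\max\{0,x\}$, $X_{\cS}=(X_v)_{v\in\cS}$, $\cS-v=\cS\setminus\{v\}$ and $\lambda(\cS)=\sum_{v\in\cS}\lambda_v$. Entropies are in base $q$ unless stated otherwise.

The source $S$ has one edge to each relay $v\in[t]$. Destination $D_i$, $i\in[m]$, has one incoming edge from each relay in $\cM_i\subseteq[t]$. The min-cut capacity to the destinations in $\cA\subseteq[m]$ is $M_{\cA}=|\bigcup_{i\in\cA}\cM_i|$.

In a code of block length $n$, every edge carries a block in $\mathbb{F}_q^n$. The messages $W_1,\dots,W_m$ are independent and uniform, with rates $R_i=H(W_i)/n$. The source sends to relay $v$ a block $X_v$, which is a function of the messages and of private randomness. The outputs of a relay are deterministic functions of its input. A code is {\em linear} if the messages and the randomness are uniform vectors over $\mathbb{F}_q$ and each $X_v$ is a linear function of them.

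The adversary Eve can replace the blocks on any $a$ edges by arbitrary blocks, and those on any $e$ edges by an erasure mark. We let $z=2a+e$.

\begin{defin}[Secure Capacity Region]
\label{def:cap}
A rate tuple is securely achievable if some code with these rates has the following two properties.
\begin{enumerate}
\item Each $D_i$ decodes $W_i$ with zero error under every attack.
\item The blocks transmitted on any $k$ edges, in the absence of an attack, are jointly independent of $W_{[m]}$.
\end{enumerate}
The {\bf secure capacity region} $\cC_{k,z}$ is the closure of the set of such tuples.
\end{defin}

We say that $\cT\subseteq[t]$ is a {\em decoding set} for $D_i$ if $|\cM_i\setminus\cT|\le z$. The next standard lemma shows that the region depends on $a$ and $e$ only through $z$.

\begin{lem}
\label{lem:erasure}
Every code with zero error satisfies
\begin{align}
H(W_i|X_{\cT})=0\quad\text{for all $i$ and all decoding sets $\cT$ for $D_i$.}
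\label{eq:dec}
\end{align}
Conversely, if~\eqref{eq:dec} holds, then forwarding at the relays gives zero error.
\end{lem}
\begin{proof}
Condition~\eqref{eq:dec} says that two possible values of $X_{[t]}$ with different $W_i$ differ in more than $z$ positions of $\cM_i$. Suppose that two such values differ in at most $z$ of these positions. Split the positions where they differ into three sets, of sizes at most $a$, $a$ and $e$. Eve erases the third set on the source edges. She overwrites the first set under one value and the second set under the other. She can thereby give the relays in $\cM_i$ identical inputs in the two cases, so $D_i$ errs.

Conversely, with forwarding, each attacked edge affects at most one block received by $D_i$. Minimum distance decoding then recovers $W_i$.
\end{proof}

\begin{rem}
If $|\cM_i|\le k+z$, then Eve can wiretap a decoding set, so $R_i=0$. We remove such destinations and assume throughout that
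\begin{align*}
\mu:=\min_{i\in[m]}|\cM_i|-z>k.
\end{align*}
\end{rem}

\begin{rem}
All our schemes use forwarding, so it suffices to check secrecy for any $k$ of the blocks $X_v$. These schemes remain secret during an attack that Eve computes from her observations. Indeed, her view is then a function of $k$ such blocks and of her own randomness.
\end{rem}

\section{Secure Transmission Scheme}
\label{sec:scheme}
The scheme assigns to session $i$ a fraction $x_{iv}$ of the edge from $S$ to relay $v$. Let $\cR_z$ be the set of tuples $R\ge0$ for which there exist $x_{iv}$ and $y_i$ such that
\begin{subequations}
\label{eq:LP}
\begin{align}
&0\le x_{iv}\le y_i\ \ \forall v\in\cM_i,\qquad R_i\le\sum_{v\in\cM_i}x_{iv}-zy_i, &&\forall i\in[m],\label{eq:LPa}\\
&\sum_{i:\,v\in\cM_i}x_{iv}\le1, &&\forall v\in[t].\label{eq:LPb}
\end{align}
\end{subequations}
The size of this linear program is proportional to the size of the network. For secrecy, we distribute a key in a first phase, as in the two-phase scheme of~\cite{ACFlong}.

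\begin{lem}
\label{lem:ach}
Linear codes achieve the region $(1-k/\mu)\,\cR_z$.
\end{lem}
\begin{proof}
It suffices to treat rational solutions of~\eqref{eq:LP}, since they are dense. Choose $\ell$ such that $k\ell/(\mu-k)$ and all $\ell x_{iv}$ and $\ell R_i$ are integers. Let $\mathbb{F}$ be an extension of $\mathbb{F}_q$ with more than $\ell t$ elements.

{\em Encoding.} Encode $W_i\in\mathbb{F}^{\ell R_i}$ with a Reed--Solomon code of length $\ell\sum_vx_{iv}$, and assign $\ell x_{iv}$ coded symbols to relay $v$. Any $z$ relays hold at most $z\ell y_i$ of these symbols. By~\eqref{eq:LPa}, the remaining symbols determine $W_i$. By~\eqref{eq:LPb}, all the symbols assigned to relay $v$ fit in a vector $Y_v\in\mathbb{F}^{\ell}$.

{\em First phase.} Draw a uniform key $K\in\mathbb{F}^{k\times\ell}$ and split it into groups of $\mu-k$ symbols. For each group, form a polynomial of degree less than $\mu$. Its $k$ lowest coefficients are fresh uniform symbols, and its other coefficients are the group. Send its values at $t$ distinct nonzero points to the $t$ relays. Every decoding set contains at least $\mu$ relays, and hence determines $K$. The values at any $k$ relays are independent of $(K,W_{[m]})$.

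{\em Second phase.} Let $V$ be a $t\times k$ Vandermonde matrix with distinct evaluation points. Send to relay $v$ the sum of $Y_v$ and row $v$ of $VK$. From a decoding set one can remove the key, so~\eqref{eq:dec} holds. Any $k$ rows of $VK$ are uniform, given the messages and Eve's observations in the first phase. Thus secrecy holds.

The two phases use $\ell\mu/(\mu-k)$ symbols per edge, which gives the claimed rates.
\end{proof}

To compare $\cR_z$ with outer bounds, we use its dual form. For positive weights $\lambda_1,\dots,\lambda_t$, define
\begin{align}
f_i(\lambda)=\min_{\cS\subseteq\cM_i,\ |\cS|>z}\ \frac{\lambda(\cS)}{|\cS|-z}.
\label{eq:f}
\end{align}

\begin{lem}
\label{lem:dual}
If $R\ge0$ satisfies $\sum_if_i(\lambda)R_i\le\lambda([t])$ for all positive $\lambda$, then $R\in\cR_z$.
\end{lem}
\begin{proof}
For $\cS$ as in~\eqref{eq:f}, set $y_i=R_i/(|\cS|-z)$, and let $x_{iv}=y_i$ for $v\in\cS$ and $x_{iv}=0$ otherwise. This allocation satisfies~\eqref{eq:LPa}, and so do convex combinations of such allocations. As each session ranges over these combinations, the load vectors $(\sum_ix_{iv})_{v\in[t]}$ form a polytope. The minimum of $\sum_{i,v}\lambda_vx_{iv}$ over it is $\sum_if_i(\lambda)R_i$.

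Suppose that the polytope does not meet $(-\infty,1]^t$. A strictly separating hyperplane then gives $\lambda\ge0$ for which this minimum exceeds $\lambda([t])$. A small perturbation makes $\lambda$ positive, which contradicts the hypothesis.
\end{proof}

\section{Approximate Secure Capacity}
\label{sec:approx}
Let
\begin{align*}
\gamma_z=\exp(-z)\sum_{j=0}^z\frac{z^j}{j!}
\end{align*}
be the probability that a Poisson variable of mean $z$ is at most $z$. For every integer $z\ge0$ we have $\gamma_z>1/2$~\cite{Teicher}.

\begin{thm}
\label{thm:approx}
For every two-layer network with $\mu>k$,
\begin{align}
\Big(1-\frac k\mu\Big)\cR_z\ \subseteq\ \cC_{k,z}\ \subseteq\ \frac1{\gamma_z}\,\cR_z.
\label{eq:approx}
\end{align}
In particular, the two bounds differ by a factor of less than $2$ if $k=0$, and less than $4$ if $|\cM_i|\ge2k+z$ for all $i$.
\end{thm}

For $k=1$, the last condition follows from $\mu>k$. If also $z=2$, the factor is at most $2/\gamma_2<2.96$. The inner bound in~\eqref{eq:approx} is Lemma~\ref{lem:ach}.

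\noindent{\bf Outer Bound:}
We reveal the relays at random, at a speed proportional to their weight. Fix positive weights $\lambda$. For $\tau>0$, let the random set $\cS_\tau$ contain each relay $v$ independently with probability $\min\{1,\lambda_v\tau\}$. Let $\cF_\tau=\{v:\lambda_v\tau\ge1\}$ be the set of relays that are revealed with certainty.

We say that $\cS$ is {\em robust} for $D_i$ at time $\tau$ if $\cS$ and all the sets $\cS-v$ with $v\in\cS\setminus\cF_\tau$ are decoding sets for $D_i$. Let $\pi_i(\tau)$ be the probability that $\cS_\tau$ is robust for $D_i$ at time $\tau$.

\begin{lem}
\label{lem:main}
Let $|\cM_i|>z$ for all $i$. Let $W_1,\dots,W_m$ be independent, and let $X_1,\dots,X_t$ be finite random variables that satisfy~\eqref{eq:dec}. Then
\begin{align}
\sum_{v=1}^t\lambda_vH(X_v)\ \ge\ \sum_{i=1}^mH(W_i)\int_0^\infty\frac{\pi_i(\tau)}{\tau^2}\,d\tau.
\label{eq:main}
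\end{align}
\end{lem}
\begin{proof}
For any set function $F$, the expectation $\mathbb{E}F(\cS_\tau)$ is multilinear in the inclusion probabilities. It is therefore continuous and piecewise polynomial in $\tau$. Away from the points $1/\lambda_v$, we have
\begin{align}
\tau\frac{d}{d\tau}\mathbb{E}F(\cS_\tau)=\mathbb{E}\sum_{v\in\cS_\tau\setminus\cF_\tau}\big[F(\cS_\tau)-F(\cS_\tau-v)\big].
\label{eq:deriv}
\end{align}

Fix $\cS$ and $\tau$, and let $\cB$ be the set of all $i$ such that $\cS$ is robust for $D_i$ at time $\tau$. Then
\begin{align*}
\sum_{v\in\cS\setminus\cF_\tau}H(X_v|X_{\cS-v})
&\stackrel{\rm(a)}{=}\sum_{v\in\cS\setminus\cF_\tau}H(X_v|X_{\cS-v},W_{\cB})\\
&\stackrel{\rm(b)}{\le}H(X_{\cS}|W_{\cB})
\stackrel{\rm(c)}{=}H(X_{\cS})-\sum_{i\in\cB}H(W_i),
\end{align*}
where: (i) the equality in (a) holds because each $X_{\cS-v}$ in the sum determines $W_{\cB}$; (ii) the inequality in (b) follows from the chain rule; and (iii) the equality in (c) holds because $X_{\cS}$ determines $W_{\cB}$ and the messages are independent.

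Let $G(\tau)=\mathbb{E}F(\cS_\tau)$ for $F(\cS)=H(X_{\cS})$. Taking expectations above and using~\eqref{eq:deriv}, we obtain
\begin{align*}
-\frac{d}{d\tau}\frac{G(\tau)}{\tau}=\frac{G(\tau)-\tau G'(\tau)}{\tau^2}\ \ge\ \sum_{i=1}^mH(W_i)\frac{\pi_i(\tau)}{\tau^2}.
\end{align*}
The ratio $G(\tau)/\tau$ tends to $\sum_v\lambda_vH(X_v)$ as $\tau\to0$, and to $0$ as $\tau\to\infty$. Integration gives~\eqref{eq:main}.
\end{proof}

We next show that the integral in~\eqref{eq:main} is at least $\gamma_zf_i$, where $f_i=f_i(\lambda)$. Let $\psi_i(\tau)$ be the probability that $\cS_\tau$ is a decoding set for $D_i$. Apply~\eqref{eq:deriv} to the indicator of the decoding sets. All terms are nonnegative, and a decoding set that is not robust contributes at least one. Hence $\pi_i\ge\psi_i-\tau\psi_i'$, and
\begin{align}
\int_0^\infty\frac{\pi_i(\tau)}{\tau^2}\,d\tau\ \ge\ -\int_{1/f_i}^\infty\frac{d}{d\tau}\frac{\psi_i(\tau)}{\tau}\,d\tau\ =\ f_i\,\psi_i(1/f_i).
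\label{eq:tail}
\end{align}

At $\tau=1/f_i$, the number $|\cM_i\setminus\cS_\tau|$ is a sum of independent Bernoulli variables. With $\cS=\{v\in\cM_i:\lambda_v<f_i\}$, its mean is
\begin{align*}
\nu=|\cS|-\lambda(\cS)/f_i\le z.
\end{align*}
The inequality is immediate if $|\cS|\le z$, and otherwise it follows from~\eqref{eq:f}.

We now use a theorem of Hoeffding~\cite[Theorem 5]{Hoeffding}. If a sum of $s$ independent Bernoulli variables has mean $\nu$, and $z$ is an integer with $\nu\le z\le s$, then the sum is at most $z$ with probability at least $\Pr\{{\rm Bin}(s,\nu/s)\le z\}$. We append variables that are identically zero and let $s\to\infty$. This gives
\begin{align*}
\psi_i(1/f_i)\ \ge\ \Pr\{{\rm Poisson}(\nu)\le z\}\ \ge\ \gamma_z.
\end{align*}

By Lemma~\ref{lem:erasure}, inequalities~\eqref{eq:main} and~\eqref{eq:tail} apply to every code with zero error. Since $H(X_v)\le n$, they give $\sum_if_i(\lambda)\gamma_zR_i\le\lambda([t])$ for all positive $\lambda$. Lemma~\ref{lem:dual} yields $\gamma_zR\in\cR_z$. As $\cR_z$ is closed, this proves Theorem~\ref{thm:approx}.

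\begin{rem}
In~\cite{ACF}, a separable network is compared with a child two-layer network that has the same min-cuts. With an active adversary, their capacities can differ by a factor of $m$, so the outer bound does not carry over to separable networks.

To see this, let $k=a=0$ and $e=1$. Take the edges $S\to u_0\to w$ and, for each $i\in[m]$, the edges $w\to D_i$, $S\to u_i$, $u_i\to u_0$ and two edges $u_i\to D_i$. This network is separable: the edges incident to $u_i$ serve $D_i$ alone, and the other edges form a multicast tree. In its child network, each destination has one private relay and one relay shared by all. By~\eqref{eq:dec}, the sum capacity of the child is $1$.

In the parent, let $S$ send $W_i$ to $u_i$ and $\sum_iW_i$ to $u_0$. Node $u_i$ forwards its input, or sends a reserved block if that input is erased. In the latter case $u_0$ reconstructs $W_i$ and sends it through $w$. All $m$ rates approach $1$.
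\end{rem}

\section{Exact Capacity Results}
\label{sec:exact}
With equal weights, the integral in~\eqref{eq:main} equals $f_i(\lambda)$, and nothing is lost. This gives the following Singleton bound.

\begin{thm}
\label{thm:singleton}
Let $R\in\cC_{k,z}$ for a two-layer network with $\mu>k$. For all $\cA\subseteq[m]$ and all $\cZ\subseteq\bigcup_{i\in\cA}\cM_i$ with $|\cZ|=k$,
\begin{align}
\sum_{i\in\cA}\frac{|\cM_i\setminus\cZ|}{|\cM_i\setminus\cZ|-z}\,R_i\ \le\ M_{\cA}-k.
\label{eq:singleton}
\end{align}
In particular, let $k=0$ and let the network be regular, i.e., all destinations have $s$ relays and all relays serve the same number of destinations. Then the sum capacity is $t(1-z/s)$.
\end{thm}

For $z=0$,~\eqref{eq:singleton} reduces to the outer bound used in~\cite{ACF,ACFlong}.

\noindent{\bf Outer Bound:}
Condition on a value of $X_{\cZ}$. By secrecy, the joint law of the messages does not change. We can thus apply Lemma~\ref{lem:main}, with all $\lambda_v=1$, to the sets $\cM_i\setminus\cZ$, $i\in\cA$, and the $M_{\cA}-k$ relays in their union.

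Let $s=|\cM_i\setminus\cZ|>z$. For $\tau\ge1$ we have $\pi_i(\tau)=1$. For $\tau<1$, a set is robust exactly when it contains more than $s-z$ of these $s$ relays. Therefore
\begin{align*}
\int_0^\infty\frac{\pi_i(\tau)}{\tau^2}\,d\tau
&=1+\sum_{j=s-z+1}^s\binom sj\int_0^1\tau^{j-2}(1-\tau)^{s-j}\,d\tau\\
&=1+\sum_{j=s-z+1}^s\frac{s}{j(j-1)}=\frac{s}{s-z}.
\end{align*}
Substitution in~\eqref{eq:main} gives~\eqref{eq:singleton}. For a regular network with $k=0$, the choice $\cA=[m]$ bounds the sum rate by $t(1-z/s)$.

\noindent{\bf Achievable Rate:}
If every relay serves $d$ destinations, take $x_{iv}=y_i=1/d$ in~\eqref{eq:LP}. Each session has rate $(s-z)/d$. Since $ms=td$, the sum rate is $t(1-z/s)$. This proves Theorem~\ref{thm:singleton}.

For one erased edge, no linear code improves on the scheme at any point of the region. The proof is in Appendix~\ref{app:linear}.

\begin{thm}
\label{thm:linear}
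For every two-layer network with $k=0$ and $z=1$, the closure of the set of rate tuples achieved by linear codes is $\cR_1$.
\end{thm}

\section{Secure Capacity for $z\ge2$}
\label{sec:hard}
An {\em index coding instance} $\cI$ consists of $N$ messages of equal length and a list of demands $(j,\cA)$ with $\cA\subseteq[N]-j$. An index code is a broadcast such that, for each demand, message $j$ is a function of the broadcast and of the messages in $\cA$. The {\em broadcast rate} $\beta(\cI)$ is the infimum, over index codes, of the ratio of the broadcast length to the message length.

\begin{thm}
\label{thm:hard}
Fix $k\ge0$ and $z\ge2$.
\begin{enumerate}
\item From an index coding instance $\cI$ and a rational $b>0$, one can construct in polynomial time a two-layer network and a rational tuple $R$ such that $R\in\cC_{k,z}$ if and only if $\beta(\cI)\le b$.
\item No algorithm decides, given a two-layer network and a rational tuple $R$, whether $R\in\cC_{k,z}$.
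\item For some two-layer network, $\cC_{k,z}$ contains a tuple that linear codes cannot approach over any finite field.
\end{enumerate}
\end{thm}

\subsection{Two Preliminary Reductions}
A set function is {\em almost entropic} if it is a limit of joint entropy functions of finite random variables. These functions form a closed convex cone~\cite{ZhangYeung}. A conditional entropy function is a convex combination of entropy functions, so the cone is closed under conditioning.

We call a set function {\em almost linear} if it is a limit of positive multiples of rank functions of subspaces over finite fields. This class is also closed under conditioning, by taking quotients. We use the symbols $H$ and $I$ for both kinds of limits. All Shannon inequalities hold for them, and ``$X$ determines $W$'' means $H(W|X)=0$.

It is convenient to allow unequal capacities and thresholds first. A {\em weighted network} has rational relay capacities $c_v>0$ and rational rates $r_i>0$. Its destination $D_i$ has a set $\cM_i$ and a tolerance $z_i<|\cM_i|$. The decoding sets for $D_i$ are the sets $\cT$ with $|\cM_i\setminus\cT|\le z_i$. We consider two properties of a weighted network, neither of which involves secrecy.

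\begin{itemize}
\item[(P1)] For every $\epsilon>0$ there are arbitrarily large $n$ and deterministic encoders that satisfy~\eqref{eq:dec}, in which $W_i$ has at least $n(r_i-\epsilon)$ symbols and $X_v$ has at most $nc_v$ symbols.
\item[(P2)] Some almost entropic function on the $W_i$ and $X_v$ satisfies~\eqref{eq:dec}, $H(X_v)\le c_v$, $H(W_i)=r_i$ and $H(W_{[m]})=\sum_ir_i$.
\end{itemize}

The next two lemmas are proved in Appendices~\ref{app:unit} and~\ref{app:index}.

\begin{lem}
\label{lem:unit}
From a weighted network with all $z_i\le z$, one can construct in polynomial time a two-layer network and a rational tuple $R$ such that
\begin{align*}
{\rm(P1)}\ \Longrightarrow\ R\in\cC_{k,z}\ \Longrightarrow\ {\rm(P2)}.
\end{align*}
If linear codes approach $R$, then the function in {\rm(P2)} can be taken almost linear.
\end{lem}

\begin{lem}
\label{lem:index}
We have $\beta(\cI)\le b$ if and only if some almost entropic function $g$ on $[N]$ satisfies
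\begin{align}
g(\{j\})\le1\ \ \forall j,\qquad g([N])\ge N-b,\qquad g(\cA\cup\{j\})=g(\cA)\ \text{ for all demands }(j,\cA).
\label{eq:g}
\end{align}
If an almost linear function satisfies~\eqref{eq:g}, then the infimum of the rates of linear index codes, over all finite fields, is at most $b$.
\end{lem}

\subsection{Network Construction}
Index coding requires a message to be recoverable from several prescribed sets, whereas a destination imposes a single threshold. We enforce the prescribed sets indirectly. Each message will be added to the parity symbols of auxiliary messages, in the spirit of piggybacking~\cite{Rashmi}. The destinations of the auxiliary messages must then obtain it from the prescribed sets in order to cancel it.

Let $p\ge3$ be the least integer such that $P=\binom{p+2}2$ exceeds the number of demands. Let $L=Pp^2+1$ and $\cL=\{N+1,\dots,N+L\}$. The {\em main messages} are $W_j$, $j\in[N+L]$. Their rates are $r_j=1$ for $j\in[N]$ and $r_j=b$ for $j\in\cL$.

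The {\em core} is the set of relays $\cO=\{0,1,\dots,N+L\}$, with $c_0=b$ and $c_j=r_j$. Each $j\in[N+L]$ has a list of at most $P$ subsets of the core:
\begin{itemize}
\item for $j\in[N]$, the set $\{j\}$ and the sets $\{0\}\cup\cA\cup\cL$ for all demands $(j,\cA)$;
\item for $j\in\cL$, the sets $\{j\}$ and $\cO-j$.
\end{itemize}

For each $j$, add a set $\cU_j$ of $p+2$ new relays, each of capacity $\binom{p+1}2r_j$. In the rest of this section, $\cT$ denotes a subset of some $\cU_j$ of size $p$. Each $\cU_j$ has $P$ such subsets. Assign to each $\cT\subset\cU_j$ a set $\cQ_{\cT}$ from the list of $j$, so that every set in the list is used. The destinations are as follows.
\begin{itemize}
\item For each $j$, a destination connected to $\cU_j$ wants $W_j$ and has tolerance $2$.
\item For each $\cT\subset\cU_j$, a destination connected to $\cT\cup\cQ_{\cT}$ wants an {\em auxiliary message} $B_{\cT}$ of rate $(p-1)r_j$ and has tolerance $1$.
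\end{itemize}

We show that $\beta(\cI)\le b$ implies (P1), and that (P2) implies~\eqref{eq:g}. With Lemmas~\ref{lem:unit} and~\ref{lem:index}, this proves the first part of Theorem~\ref{thm:hard}.

\noindent{\bf Achievable Rate:}
Suppose that $\beta(\cI)\le b$. Take an index code $\phi$ with a large message length $\ell$ and broadcast length $\lceil\ell(b+\epsilon)\rceil$. Give the messages in $\cL$ the length of the broadcast. On the core, send
\begin{align*}
X_j=W_j\quad(j\in[N+L]),\qquad X_0=\phi(W_{[N]})+\sum_{j\in\cL}W_j.
\end{align*}
Every set in the list of $j$ then determines $W_j$.

For each $\cT\subset\cU_j$, split $B_{\cT}$ into $p-1$ pieces of the length of $W_j$. Send these pieces to $p-1$ relays of $\cT$. To the last relay of $\cT$, send $W_j$ minus their sum. Each relay of $\cU_j$ lies in $\binom{p+1}2$ sets $\cT$, and so receives this number of pieces.

The $p$ pieces associated with $\cT$ add up to $W_j$, so any $p$ relays of $\cU_j$ determine $W_j$. Now consider the destination of $B_{\cT}$. If it has all the relays of $\cT$, it reads $B_{\cT}$ directly. If it misses one of them, it obtains $W_j$ from $X_{\cQ_{\cT}}$ and solves for the missing piece. Letting $\ell\to\infty$ and $\epsilon\to0$ gives (P1).

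\noindent{\bf Example:}
Take $p=3$, one main message of rate $1$, and a single core relay $u$ of capacity $1$ that holds it. Let $\cQ_{\cT}=\{u\}$ for all ten sets $\cT$. With five further relays of capacity $6$, the code above delivers the main message and ten auxiliary messages of rate $2$.

Separate coding cannot do this. Give weight $3/2$ to $u$ and weight $1$ to the other relays, so that the weighted capacity is $30+3/2$. The main message needs a weighted load of at least $5/3$. Averaging over the loss of each relay of $\cT$ shows that the allocation of $B_{\cT}$ satisfies $x_u+\frac23\sum_{v\in\cT}x_v\ge2$. Its weighted load is thus at least $3$. The total is at least $30+5/3$, which is too large.

\noindent{\bf Outer Bound:}
Assume (P2). Write $W=W_{[N+L]}$ and $Y=(X_{\cO},W)$. For $\cT\subset\cU_j$, define
\begin{align*}
\epsilon_{\cT}=H(W_j|X_{\cQ_{\cT}}),\qquad E_j=\sum_{\cT\subset\cU_j}\epsilon_{\cT},\qquad E=\sum_jE_j.
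\end{align*}
Our goal is to prove $E=0$. The difficulty is that a code may use the core for the auxiliary messages. To measure this, for $\cS\subseteq\cU_j$ let
\begin{align*}
B^{\cS}=(B_{\cT})_{\cT\subseteq\cS},\qquad\delta_{\cS}=I(B^{\cS};Y),\qquad\delta_j=\delta_{\cU_j}.
\end{align*}

We use the following form of Han's inequality. If $|\cS|\ge2$ and each $(X_{\cS-v},Z)$, $v\in\cS$, determines $B$, then
\begin{align}
\sum_{v\in\cS}H(X_{\cS-v}|Z)\ \ge\ (|\cS|-1)H(X_{\cS}|Z)+H(B|Z).
\label{eq:han}
\end{align}
To obtain it, add $|\cS|H(B|Z)$ to both sides of $\sum_vH(X_{\cS-v}|Z,B)\ge(|\cS|-1)H(X_{\cS}|Z,B)$.

\noindent{\bf Step 1: sets of size $p$.}
Fix $j$, and let $r=r_j$ and $c=\binom{p+1}2r$. For $\cT\subset\cU_j$, apply~\eqref{eq:han} to $\cT$ with $Z=X_{\cQ_{\cT}}$ and $B=B_{\cT}$. The left side is at most $p(p-1)c$. Moreover, $H(B_{\cT}|Z)\ge H(B_{\cT}|Y)=(p-1)r-\delta_{\cT}$. Therefore
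\begin{align*}
H(X_{\cT}|X_{\cQ_{\cT}})\le pc-r+\frac{\delta_{\cT}}{p-1}.
\end{align*}
Since $X_{\cT}$ determines $W_j$, the left side equals $\epsilon_{\cT}+H(X_{\cT}|X_{\cQ_{\cT}},W_j)$. Thus
\begin{align}
\epsilon_{\cT}+H(X_{\cT}|Y)\le pc-r+\frac{\delta_{\cT}}{p-1}.
\label{eq:upper}
\end{align}

\noindent{\bf Step 2: sets of size $p+1$.}
Given $Y$, any $p-1$ relays of a set $\cT$ determine $B_{\cT}$. Let $\cS\subset\cU_j$ have size $p+1$. Then $(X_{\cS},Y)$ determines $B^{\cU_j}$, and each $(X_{\cS-v},Y)$ determines $B^{\cS}$. By~\eqref{eq:han},
\begin{align}
\sum_{\cT\subset\cS}H(X_{\cT}|Y)
&\ge pH(B^{\cU_j}|Y)+H(B^{\cS}|Y)\nonumber\\
&=(pP+p+1)(p-1)r-p\delta_j-\delta_{\cS}\nonumber\\
&=(p+1)(pc-r)-p\delta_j-\delta_{\cS}.
\label{eq:lower}
\end{align}
The last equality holds because both leading terms equal $(p+1)(p^3+p^2-2)r/2$.

The auxiliary messages are independent, so $\sum_{\cT\subset\cS}\delta_{\cT}\le\delta_{\cS}$. Summing~\eqref{eq:upper} over $\cT\subset\cS$ and using~\eqref{eq:lower}, we get
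\begin{align*}
\sum_{\cT\subset\cS}\epsilon_{\cT}\le p\,\delta_j+\frac p{p-1}\,\delta_{\cS}.
\end{align*}
We sum this over the $p+2$ choices of $\cS$. Each $\cT$ lies in exactly two of them. Shearer's inequality gives $\sum_{\cS}H(B^{\cS}|Y)\ge2H(B^{\cU_j}|Y)$, that is, $\sum_{\cS}\delta_{\cS}\le2\delta_j$. Hence
\begin{align}
E_j\le\frac12\Big(p(p+2)+\frac{2p}{p-1}\Big)\delta_j=\rho P\delta_j,\qquad\text{where }\ \rho=\frac{p^2}{p^2+p-2}<1.
\label{eq:local}
\end{align}

\noindent{\bf Step 3: the core.}
Let $\eta=H(X_{\cO})-H(W)$, and let $B$ be the collection of all auxiliary messages. By the independence of all the messages,
\begin{align*}
\sum_j\delta_j\le I(B;Y)=I(B;X_{\cO}|W)\le H(X_{\cO}|W)=\eta+H(W|X_{\cO})\le\eta+\frac EP.
\end{align*}
The last step uses $H(W_j|X_{\cO})\le\epsilon_{\cT}$ for each of the $P$ sets $\cT\subset\cU_j$. With~\eqref{eq:local}, this gives $E\le\rho P\eta+\rho E$, or equivalently
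\begin{align}
E\le\frac{Pp^2}{p-2}\,\eta.
\label{eq:global}
\end{align}

For $j\in\cL$, both $\{j\}$ and $\cO-j$ occur among the sets $\cQ_{\cT}$ with $\cT\subset\cU_j$. Therefore
\begin{align*}
I(X_j;X_{\cO-j})\ge H(W_j)-H(W_j|X_j)-H(W_j|X_{\cO-j})\ge b-E_j.
\end{align*}
The total capacity of the core is $H(W)+b$. It follows that $H(X_{\cO})\le H(W)+b-I(X_j;X_{\cO-j})$, and so $\eta\le E_j$. Averaging over $j\in\cL$ gives $\eta\le E/L$. Since $L>Pp^2$, inequality~\eqref{eq:global} forces $E=0$.

\noindent{\bf Step 4: the index code.}
Now $X_j$ determines $W_j$ for every $j\in[N+L]$. Since $H(X_j)\le H(W_j)$, it follows that $W_j$ also determines $X_j$. For each demand $(j,\cA)$ we therefore have $H(W_j|X_0,W_{\cA},W_{\cL})=0$. Define
\begin{align*}
g(\cA)=H(W_{\cA}|X_0,W_{\cL}),\qquad\cA\subseteq[N].
\end{align*}
This function is almost entropic. It has $g(\{j\})\le1$ and $g([N])\ge N-H(X_0)\ge N-b$. Thus it satisfies~\eqref{eq:g}, which proves the first part of Theorem~\ref{thm:hard}.

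\subsection{Undecidability and Insufficiency of Linear Codes}
Yashfe proved that no algorithm decides whether the rank function of a finite matroid is almost entropic~\cite[Theorem 1, in its matroid form]{Yashfe}. Consider a matroid on $[N]$ with rank function ${\rm rk}$. We may assume that $b=N-{\rm rk}([N])>0$, since a free matroid is almost entropic. Following~\cite{ElRouayheb,BKL}, let $\cI$ have the demand $(j,\cA)$ whenever $j\notin\cA$ and ${\rm rk}(\cA\cup\{j\})={\rm rk}(\cA)$.

The function ${\rm rk}$ satisfies~\eqref{eq:g}. Conversely, let an almost entropic $g$ satisfy~\eqref{eq:g}. By submodularity, $g$ has the same value on a set and on any maximal independent subset of it. Every basis $\cB$ thus has $g(\cB)=g([N])\ge|\cB|$. Subadditivity and $g(\{j\})\le1$ then give $g(\cA)=|\cA|$ for every independent set $\cA$. Hence $g={\rm rk}$. By Lemma~\ref{lem:index}, $\beta(\cI)\le b$ exactly when the matroid is almost entropic. The second part of Theorem~\ref{thm:hard} now follows from the first.

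Finally, Blasiak et al.~\cite[Theorem 1.2]{BKL} constructed instances $\cI$ for which $\beta(\cI)$ is strictly smaller than the infimum of the rates of linear index codes over all finite fields. Choose a rational $b$ strictly between these two values. The corresponding tuple $R$ belongs to $\cC_{k,z}$. If linear codes approached $R$, then Lemma~\ref{lem:unit} and Steps 1--4 would give an almost linear $g$ that satisfies~\eqref{eq:g}. This contradicts Lemma~\ref{lem:index}, and completes the proof of Theorem~\ref{thm:hard}.

\begin{rem}
Three questions remain open. We do not know the best constant in the outer bound of Theorem~\ref{thm:approx}. We do not know whether a constant-factor approximation exists when $k/\mu$ is close to $1$. Nor do we know whether Theorem~\ref{thm:linear} extends to nonlinear codes.
\end{rem}

\appendices

\section{Proof of Theorem~\ref{thm:linear}}
\label{app:linear}
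Achievability is Lemma~\ref{lem:ach}. For the converse, identify each $X_v$ and $W_i$ with the space of linear forms that it contains. Then~\eqref{eq:dec} says that $W_i\subseteq\sum_{u\in\cM_i-v}X_u$ for all $v\in\cM_i$. Fix positive weights $\lambda$, order the sessions so that $f_1\ge\dots\ge f_m$, and put $f_{m+1}=0$.

Define the space of parity checks seen by $D_i$ as
\begin{align*}
N_i=\Big\{(x_v)_{v\in[t]}:\ x_v\in X_v,\ \ x_v=0\text{ for }v\notin\cM_i,\ \ \sum_vx_v=0\Big\}.
\end{align*}
Concatenate bases of $N_1,\dots,N_m$, in this order, into a list $x^1,x^2,\dots$, and let $i(\ell)$ be the session that contributed $x^\ell$. Let $Y_v^\ell\subseteq X_v$ be the span of $x_v^1,\dots,x_v^\ell$. Put
\begin{align*}
\cS_\ell=\{v:Y_v^\ell\ne Y_v^{\ell-1}\}\subseteq\cM_{i(\ell)},\qquad d_\ell=[\,|\cS_\ell|-1\,]^+.
\end{align*}
Since $\sum_vx_v^\ell=0$, the dimension of $\sum_vY_v^\ell$ exceeds that of $\sum_vY_v^{\ell-1}$ by at most $d_\ell$. By~\eqref{eq:f}, we also have $\lambda(\cS_\ell)\ge f_{i(\ell)}d_\ell$.

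Let $w\in W_i$, and write $w=\sum_{v\in\cM_i}w_v$ with $w_v\in X_v$. For each $v\in\cM_i$, there is another such representation whose $v$-th term is zero. The difference of the two is an element of $N_i$ with $v$-th component $w_v$. Thus $W_i\subseteq\sum_vY_v^\ell$ once the basis of $N_i$ has been listed. As the messages are independent,
\begin{align*}
n\sum_{j\le i}R_j\le\sum_{\ell:\,i(\ell)\le i}d_\ell,\qquad\forall i\in[m].
\end{align*}
Multiplying by $f_i-f_{i+1}\ge0$ and summing over $i$, we obtain
\begin{align*}
n\sum_if_iR_i\le\sum_\ell f_{i(\ell)}d_\ell\le\sum_\ell\lambda(\cS_\ell)\le\sum_v\lambda_v\dim X_v\le n\lambda([t]).
\end{align*}
Lemma~\ref{lem:dual} gives $R\in\cR_1$. This concludes the proof of Theorem~\ref{thm:linear}.

\section{Proof of Lemma~\ref{lem:unit}}
\label{app:unit}
Properties (P1) and (P2) are unchanged if all $c_v$ and $r_i$ are scaled by a common factor. We may thus assume that they are all less than $1$. Give every edge unit capacity, and enlarge the network in three stages.
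\begin{enumerate}
\item For each original relay $v$, add a destination with relay set $\{v\}$ and tolerance $0$. It wants a filler message $F_v$ of rate $1-c_v$.
\item Connect each destination of tolerance $z_i$, including those just added, to $z-z_i$ new {\em private} relays.
\item Add $k+z+1$ {\em common} relays, connected to every destination. Add one more destination, connected only to the common relays, that wants a message $W_*$ of rate $1$.
\end{enumerate}
Let $R$ be the tuple of all the rates. Every destination now has more than $k+z$ relays.

\noindent{\bf Achievable Rate:}
Take an encoder as in (P1), with messages of at most $n$ symbols. Place $F_v$ in the unused part of relay $v$. Let each private relay hold the message of its destination, and let the common relays hold zero. Regard the resulting blocks $Y_v$ as elements of $\mathbb{F}_{q^n}$. Choose a polynomial $\varphi$ of degree at most $k$ uniformly subject to $\varphi(0)=W_*$. For $n$ large there are distinct nonzero points $\alpha_v\in\mathbb{F}_{q^n}$, and we send
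\begin{align*}
X_v=Y_v+\varphi(\alpha_v).
\end{align*}
Any $k$ of these blocks are uniform given all the messages, so secrecy holds.

Suppose that a destination misses at most $z$ relays. It still has $k+1$ common relays, which determine $\varphi$ and $W_*$. It therefore knows $Y_v$ for each of its remaining relays. If it does not want $W_*$, then either one of its private relays remains, or it misses at most $z_i$ of its original relays. In both cases it decodes. Thus~\eqref{eq:dec} holds and $R\in\cC_{k,z}$.

\noindent{\bf Outer Bound:}
Take a sequence of codes whose rates tend to $R$. The entropy functions of their messages and blocks $X_v$, divided by $n$, are bounded. A subsequence converges to an almost entropic function, which is almost linear if the codes are linear. In the limit the messages are independent with entropies $R$, every block has entropy at most $1$, and secrecy and~\eqref{eq:dec} hold.

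Let $\cZ$ be a set of $k$ common relays, and let $v$ be another common relay. The pair $(X_{\cZ},X_v)$ determines $W_*$, while $H(W_*|X_{\cZ})=1$. Hence
\begin{align*}
H(X_v|X_{\cZ},W_*)=H(X_v|X_{\cZ})-H(W_*|X_{\cZ})\le0.
\end{align*}
So $\Omega=(X_{\cZ},W_*)$ determines the blocks of all the common relays. By secrecy, $\Omega$ is independent of the collection of all the other messages.

Now consider an original relay $v$. Delete the $z$ private relays of its filler destination. By~\eqref{eq:dec}, $(X_v,\Omega)$ determines $F_v$, and so
\begin{align*}
H(X_v|\Omega,F_v)=H(X_v|\Omega)-(1-c_v)\le c_v.
\end{align*}
Similarly, delete the private relays of an original destination $D_i$. We see that $(X_{\cT},\Omega)$ determines $W_i$ for each of its decoding sets $\cT$ in the weighted network. Conditioning on $\Omega$ and on all the filler messages therefore gives (P2). This concludes the proof of Lemma~\ref{lem:unit}.

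\section{Proof of Lemma~\ref{lem:index}}
\label{app:index}
Suppose that $\beta(\cI)\le b$. Take index codes with uniform messages of length $\ell$ and broadcast $X$, whose rates tend to $\beta(\cI)$. Any limit point of the functions $\cA\mapsto H(W_{\cA}|X)/\ell$ is almost entropic and satisfies~\eqref{eq:g}.

For the other direction we use a covering argument, as in the study of zero-error coding for colocated sources~\cite{LangbergEffros,ChanGrant}. Here entropies are in bits. Fix $\epsilon>0$. Choose finite random variables $Z_1,\dots,Z_N$, with rational joint probabilities, such that $|H(Z_{\cA})-g(\cA)|\le\epsilon$ for all $\cA$. Let $\ell$ be a large multiple of the denominators. Let $\Gamma$ be the set of $N$-tuples of sequences of length $\ell$ whose joint type is the law of $Z_{[N]}$. The standard bounds on type classes give the following facts.
\begin{itemize}
\item We have $|\Gamma|\ge2^{\ell(N-b-2\epsilon)}$.
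\item Each component of an element of $\Gamma$ takes at most $2^{\ell(1+\epsilon)}$ values.
\item For each demand $(j,\cA)$, component $j$ takes at most $2^{2\ell\epsilon}$ values once the components in $\cA$ are fixed.
\end{itemize}

Let $n=\lceil\ell(1+\epsilon)\rceil$. Label the values of each component injectively by elements of $\mathbb{F}_2^n$, so that $\Gamma\subseteq\mathbb{F}_2^{Nn}$. Choose $\lceil Nn2^{Nn}/|\Gamma|\rceil$ translates of $\Gamma$ independently and uniformly. A given point is left uncovered with probability at most $\exp(-Nn)<2^{-Nn}$. Hence some choice of translates covers $\mathbb{F}_2^{Nn}$.

Given the messages $w\in\mathbb{F}_2^{Nn}$, the sender broadcasts the index of a translate $u+\Gamma$ that contains $w$. For each demand $(j,\cA)$, it also sends $\lceil2\ell\epsilon\rceil$ bits that identify $w_j-u_j$ among the values compatible with $w_{\cA}-u_{\cA}$. This is an index code with message length $n$ and broadcast length at most $\ell(b+O(\epsilon))+o(\ell)$, where the implied constant depends only on $\cI$. Letting $\ell\to\infty$ and then $\epsilon\to0$ gives $\beta(\cI)\le b$.

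Finally, suppose that $g$ is almost linear. There are then a finite field $\mathbb{F}$, an integer $\ell$ and linear maps $Z_1,\dots,Z_N$ on a common space such that $|{\rm rank}(Z_{\cA})/\ell-g(\cA)|\le\epsilon$ for all $\cA$. Let $n=\lfloor\ell(1+\epsilon)\rfloor$, and embed the image of each $Z_j$ in $\mathbb{F}^n$. The image of $Z_{[N]}$ is a subspace $\Gamma\subseteq\mathbb{F}^{Nn}$ of dimension at least $\ell(N-b-\epsilon)$.

The sender broadcasts the component $u$ of $w$ in a fixed complement of $\Gamma$. For each demand, at most $2\ell\epsilon$ linear forms in $w_j-u_j$, together with $w_{\cA}-u_{\cA}$, determine $w_j-u_j$. The sender broadcasts these as well. The resulting index code is linear and has rate at most $b+O(\epsilon)$. This concludes the proof of Lemma~\ref{lem:index}.

\end{document}
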